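# Tractable Distances between Data Sets Depend on Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatti's constrained minimum (CM) distance can be evaluated without enumerating the sample space, because it needs only the covariance matrix of the features. We show that every efficient distance works in essentially this way. We consider all distances based on summary statistics that are continuous and insensitive to relabelling of the sample space, and we assume no metric axioms. Under the randomised form of FPT ≠ W[1], such a distance can be evaluated in polynomial time if and only if it can be evaluated by enumeration and it depends on only finitely many moments of the features.

We then study the distances obtained by changing the norm in the definition of the CM distance. For these the dichotomy holds already for plain itemset frequencies. Every tractable one is within a constant factor of the CM distance on itemsets of bounded size. The CM distance is the only one that can be evaluated in almost linear time, unless triangles can be detected in almost linear time.

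## 1. Introduction

Suppose that two binary data sets are to be compared through the averages of some features, and that the sample space is far too large to enumerate. We ask which distances are available for this task.

Tatti (2007) proposed one, the CM distance, and proved that it is the only Mahalanobis distance with two natural invariance properties. His main reason for considering only Mahalanobis distances was that they can be evaluated efficiently. This leaves open whether there are efficient distances of a different kind. One might hope, for instance, for a relative of the Kullback–Leibler divergence between maximum entropy distributions, or of the total variation distance, that is cheap to compute.

We answer this question by treating efficiency itself as the assumption. A simple example shows the idea. Let $x,y,z$ be random vertices of a graph, and let a feature count the edges among them. The mean and variance of this feature follow from the degrees, but its third moment contains the number of triangles. A distance that reacts to the third moment should therefore be able to detect triangles. A distance that reacts to arbitrarily high moments should be able to detect arbitrarily large cliques.

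The difficulty is that a general distance has no formula from which a moment could be read off. It need not be differentiable, and it may depend on the features in any continuous way. We show that the reduction can nevertheless always be carried out. This gives a dichotomy for all such distances.

In Section 2 we define the order of a distance and state the dichotomy. In Section 3 we turn to itemset frequencies and characterise the CM distance by its running time. Section 4 discusses related work and Section 5 concludes. All proofs are in the Appendix.

## 2. The Order of a Distance

We first describe the distances that we consider, and then the dichotomy and some of its consequences.

### 2.1 The Definitions

The *sample space* is $\Omega=\{0,1\}^K$, where the number $K$ of items is arbitrary. Expectations $\mathrm E$ and norms $\|f\|_p$ of functions are taken with respect to the uniform distribution.

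A *feature function* is a map $S:\Omega\to\mathbb R^N$. Its *law* $\mu_S$ is the distribution of $S(\omega)$ for a uniform $\omega$. Its *moments of order $j$* are the numbers $\mathrm E[S_{i_1}\cdots S_{i_j}]$.

A *data set* $D$ is a finite multiset of points of $\Omega$, and the *frequency* $S(D)$ is the average of $S$ over $D$. An instance $(D_1,D_2,S)$ is *regular* if neither data set is mapped by $S$ into an affine hyperplane. We restrict attention to regular instances so as to include divergences that are infinite in degenerate cases.

By a *distance* we mean any real function $d(D_1,D_2\mid S)$ of regular instances that satisfies two assumptions.

1. The value depends only on $S(D_1)$, $S(D_2)$ and $\mu_S$.
2. For fixed $\Omega$, $D_1$ and $D_2$, the value is continuous in $S$.

The first assumption says that the distance is based on the frequencies, and that it is unchanged if we relabel the points of $\Omega$ or add an unused item. Tatti asks for the same invariances. We do not require symmetry, the triangle inequality, or any relation between different feature functions.

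A distance has *order at most $k$* if, on instances with rational features, it is determined by the two frequencies and the moments of $S$ of order at most $k$. If there is no such $k$, it has *infinite order*. The CM distance satisfies

$$d_{CM}(D_1,D_2\mid S)^2=(\theta_1-\theta_2)^T\operatorname{Cov}[S]^{-1}(\theta_1-\theta_2),\qquad \theta_i=S(D_i),$$

so it has order two.

Next we specify the input of an algorithm. An *itemset* $B$ is a non-empty set of items, and $S_B(\omega)=\prod_{i\in B}\omega_i$. A family $\mathcal F$ of itemsets is *antimonotonic* if it contains every non-empty subset of each of its members. An algorithm receives

- an antimonotonic family $\mathcal F$,
- the components of $S$ as rational linear combinations of $1$ and the functions $S_B$, $B\in\mathcal F$,
- the two data sets and an integer $L$.

It must return the distance with error at most $2^{-L}$.

The distance is *tractable* if this can be done in time polynomial in $L$ and the length of the input. It is *explicit* if this can be done in the special case where $\mathcal F$ contains all itemsets. Thus an explicit distance is merely one that can be evaluated in time polynomial in $|\Omega|$.

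### 2.2 The Dichotomy

We use the randomised form of the conjecture FPT ≠ W[1].

**Hypothesis W.** *No bounded-error randomised algorithm decides whether a graph with $v$ vertices has a clique of size $j$ in time $f(j)v^c$, with $f$ computable and $c$ constant.*

**Theorem 1.** *An explicit distance of finite order is tractable. Under Hypothesis W, every tractable distance is explicit and has finite order.*

The second half follows from a reduction that needs no hypothesis. A *$k$-join of width $b$* is a list of $k$ Boolean functions of a common set of variables. Each function depends on at most $b$ variables and is given by its truth table. The join is *satisfiable* if some assignment makes all $k$ functions equal to 1. For example, finding a clique of size $j$ is a $\binom j2$-join of width $2\lceil\log_2v\rceil$.

**Theorem 2.** *Let $k\ge2$, and assume that the distance $d$ does not have order at most $k-1$. Then satisfiability of $k$-joins of width $b$ can be decided by a randomised algorithm that takes time $2^bb^{O(1)}$ and makes $b^{O(1)}$ evaluations of $d$. In each evaluation $|\mathcal F|=O(2^b)$, the precision and the bit lengths of the coefficients are $O(b)$, and $N$, $|D_1|$ and $|D_2|$ are $O(1)$. The constants depend only on $d$ and $k$.*

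So the running time of a distance limits its order. Suppose that $d$ can be evaluated in almost linear time for each fixed $N$. The case $k=3$ shows that $d$ depends on the law of $S$ only through its mean and covariance matrix, unless triangles can be detected in time $v^{2+o(1)}$.

**Example 1.** Let $Y_0$ and $Y_1$ be the number of ones among $k$ fair bits, conditioned to be even and odd, respectively. They have the same moments of order less than $k$, but their laws differ.

Consider the Kullback–Leibler divergence between the two maximum entropy distributions with frequencies $\theta_1$ and $\theta_2$. For $N=1$ and $\theta_2=\mathrm ES$, it is the Legendre transform of $t\mapsto\log\mathrm Ee^{tS}$, evaluated at $\theta_1$. The values of this transform near $\mathrm ES$ determine the law of $S$. Hence the divergence separates $Y_0$ from $Y_1$ for every $k\ge2$, and it has infinite order.

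**Example 2.** A distance is allowed to ignore the data sets. Theorem 1 therefore also classifies all continuous statistics of the law of a sum of tables. Under Hypothesis W, only functions of finitely many moments can be evaluated in polynomial time. For instance, no quantile can be, because $Y_0$ and $Y_1$ have disjoint supports.

## 3. Minimum Norm Distances and Itemsets

Theorem 1 allows the features to be linear combinations of itemsets. In this section we study a natural subclass of distances, for which the plain features $S_{\mathcal F}=(S_B)_{B\in\mathcal F}$ suffice and more can be said.

### 3.1 Changing the Norm

The *constrained space* of a data set is

$$\mathcal C(S,D)=\Big\{u\in\mathbb R^\Omega:\ \sum_\omega u_\omega=1,\ \sum_\omega u_\omega S(\omega)=S(D)\Big\}.$$

Choose for every $K$ a norm $\|\cdot\|_*$ on the vectors in $\mathbb R^\Omega$ that sum to zero. We require that it is invariant under permutations of $\Omega$. We also require that it is unchanged when a new item is added and every entry is split into two equal halves. The corresponding *minimum norm distance* is

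$$d(D_1,D_2\mid S)=\min\{\|u_1-u_2\|_*:\ u_i\in\mathcal C(S,D_i)\}.$$

It is defined on all instances. It is a pseudo metric, and adding features cannot decrease it. The CM distance is the case $\|u\|_*=(|\Omega|\sum_\omega u_\omega^2)^{1/2}$.

Define the dual seminorm $\nu(f)=\max\{\sum_\omega f(\omega)u_\omega:\|u\|_*\le1\}$. By duality,

$$d(D_1,D_2\mid S)=\max\{a^T(\theta_1-\theta_2):\ \nu(a^TS)\le1\}.\tag{1}$$

We show in the Appendix that $\nu(f)$ depends only on the law of $f$. Hence both assumptions of Section 2.1 hold. For the CM distance, $\nu$ is the standard deviation.

**Theorem 3.** *Assume Hypothesis W. A minimum norm distance can be evaluated from the itemset frequencies in polynomial time on all antimonotonic families if and only if this is possible on the family of all itemsets and the distance has finite order.*

**Example 3.** For $1\le q\le\infty$, let $\|u\|_*$ be $|\Omega|^{1-1/q}$ times the $\ell_q$ norm of $u$. Then $\nu(f)=\min_c\|f-c\|_p$, where $1/p+1/q=1$. If $p$ is an even integer, the order is at most $p$.

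For other $p$, multiply $\sqrt{1+Y_0}$ and $\sqrt{1+Y_1}$ by an independent random sign. The resulting symmetric variables have the same moments of order less than $k$. Their $L_p$ norms differ: for finite $p$ the $k$th derivative of $t^{p/2}$ does not vanish on $[1,\infty)$, and for $p=\infty$ the maxima differ. By Lemma 9 in the Appendix, the order is infinite.

Thus, under Hypothesis W, the tractable values are exactly $q=2,\frac43,\frac65,\frac87,\dots$ Their limit $q=1$, which corresponds to total variation, is not tractable.

### 3.2 Characterisation of the CM Distance by Running Time

Example 3 shows that polynomial time leaves infinitely many alternatives to the CM distance. The next theorem says that none of them differs much from it on the usual feature sets, such as means and pairwise correlations.

**Theorem 4.** *For every minimum norm distance $d$ of finite order there is a constant $C$ such that*

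$$C^{-s}\,d_{CM}(D_1,D_2\mid S_{\mathcal F})\le d(D_1,D_2\mid S_{\mathcal F})\le C^s\,d_{CM}(D_1,D_2\mid S_{\mathcal F})$$

*whenever the itemsets in $\mathcal F$ have at most $s$ items.*

The constant does not depend on $K$. This fails for the total variation version, whose ratio to the CM distance can be of order $K^{-1/2}$ already for $s=1$.

Let $n=|\mathcal F|$. We say that $d$ has *exponent* $\alpha\geq1$ if it can be evaluated on antimonotonic families in time $n^\alpha(L+\log n)^{O(1)}$, given itemset frequencies with a common denominator of at most $L$ bits. The CM distance has exponent 1, since it is the Euclidean distance between the frequencies of the $\pm1$-valued parity functions.

**Theorem 5.** *Assume Hypothesis W. Suppose that a minimum norm distance has exponent $\alpha$ and is not a constant multiple of the CM distance. Then*

1. *a triangle in a graph with $m$ edges can be detected in time $m^\alpha(\log m)^{O(1)}$, and*
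2. *a clique of size four in a 3-uniform hypergraph with $v$ vertices can be detected in time $v^{3\alpha}(\log v)^{O(1)}$.*

*For distances of finite order, Hypothesis W is not needed.*

If either of these two problems has no almost linear time algorithm, then the CM distance is, up to scale, the only minimum norm distance with exponent 1. So its running time alone singles it out, with no Mahalanobis assumption. Table 1 summarises the classification.

| Order | Example | Time on antimonotonic families |
|---|---|---|
| At most 3 | only multiples of $d_{CM}$ | almost linear |
| Finite, at least 4 | $q=4/3$ | polynomial, but as hard as triangle detection |
| Infinite | $q=1$ | not polynomial under Hypothesis W |

*Table 1: Minimum norm distances that can be evaluated in polynomial time on the family of all itemsets. The first row follows from Lemma 10.*

## 4. Related Work

### 4.1 Distances and Marginal Constraints

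The closest earlier result is the characterisation of Tatti (2007, Section 2.3), which applies only to Mahalanobis distances. Stolte et al. (2026) include the CM distance in an empirical comparison of data set distances.

Hardness is known for several particular quantities. These include queries based on itemsets (Tatti, 2006), maximum entropy parameters (Bresler et al., 2014; Montanari, 2015), and the total variation distance between product distributions (Bhattacharyya et al., 2024). Some of these results need weaker hypotheses than ours, but each concerns a specific quantity. On the positive side, Barvinok (2002) used efficiently computable even moments as substitutes for the maximum of a polynomial.

### 4.2 Dichotomies and Techniques

Theorem 1 resembles the theorem of Grohe (2007), in which FPT ≠ W[1] forces a structural parameter to be bounded. It also resembles the analogue of Rice's theorem due to Borchert and Stephan (2000), by which every non-trivial property of the number of solutions of a circuit is hard. In our setting many non-trivial properties are easy, and the task is to identify them. We borrow from their argument the idea of padding an instance to a count at which the property changes.

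We also use the following known ideas.

- Isolation of a unique solution is due to Valiant and Vazirani (1986).
- Lemma 6 is a real-valued relative of the randomising polynomials of Ishai and Kushilevitz (2000).
- Small sample spaces adapted to a given family of constraints go back to Schulman (1992).
- Passing between a norm and its dual by the ellipsoid method is treated by Friedland and Lim (2016). Singh and Vishnoi (2014) use the same method for maximum entropy.

### 4.3 The Hypotheses

The exponential time hypothesis and the hyperclique hypothesis have recently been reported to be false (see MIT Hardness Group et al., 2026; Fischer, 2026; Chan et al., 2026). We use neither. Besides Hypothesis W, the uniqueness of the CM distance needs only that one of the two problems in Theorem 5 has no almost linear time algorithm. For triangles this is a conjecture of Abboud and Vassilevska Williams (2014).

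## 5. Conclusions and Discussion

We asked which distances based on summary statistics can be evaluated without enumerating the sample space. Under Hypothesis W, they are exactly the explicit distances that see the features through finitely many moments. Among minimum norm distances, the CM distance approximates every tractable one on itemsets of bounded size. Under a further standard conjecture, it is the only one that runs in almost linear time.

Our lower bounds concern evaluation to $O(\log n)$ digits. They do not exclude sampling algorithms whose running time is polynomial in the inverse of the error, and we have not classified the distances that admit such algorithms. The reduction of Theorem 2 also uses itemsets of logarithmic size, so it does not settle the complexity of a given distance on pairs alone.

## Appendix A

We identify itemsets with vectors over $\mathbb F_2$ and write $\chi_B(\omega)=(-1)^{\sum_{i\in B}\omega_i}$. For an antimonotonic $\mathcal F$, let $W_{\mathcal F}$ be the span of the functions $\chi_B$, $B\in\mathcal F$. Together with the constants, it is the span of $1$ and $S_{\mathcal F}$. Each member of $\mathcal F$ has at most $\log_2(n+1)$ items, so changing between the two bases, one item at a time, takes $O(n\log n)$ arithmetic operations.

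### A.1 Moves between Laws

Call a law *rational* if it has finitely many atoms, located at rational points and having dyadic masses. These are exactly the laws of rational feature functions.

Fix rational $\theta_1,\theta_2\in\mathbb R^N$. Suppose that both are interior to the convex hull of the support of a rational law $\mu$. Then each is a convex combination of all the atoms with positive rational weights. Hence there is a regular instance with these frequencies and this law, and we denote its distance by $\Phi(\mu)$. Conversely, the frequencies of a regular instance are always interior points.

For $x,a_1,\dots,a_k\in\mathbb Q^N$ define the signed measure

$$\Delta=\delta_x*(\delta_{a_1}-\delta_0)*\cdots*(\delta_{a_k}-\delta_0),$$

where $\delta_y$ is a point mass and $*$ is convolution. It annihilates all polynomials of degree less than $k$. Identify subsets of $[k]$ with binary vectors, and put $a(U)=x+\sum_{i\in U}a_i$. The points $a(U)$ with $U\ne[k]$ are the *lower points* of $\Delta$.

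**Lemma 6.** *There are affine maps $F_1,\dots,F_r:\{0,1\}^k\to\mathbb Q^N$, with $r\le3^k$, and a non-negative integer measure $\rho$ on the lower points, of total mass $r$, such that for every $V\subseteq[k]$*

$$\sum_{l=1}^r\delta_{F_l(V)}=\rho+\mathbf 1[V=[k]]\,\Delta .$$

**Proof.** Replace $a_i$ by $0$ for $i\notin V$ in the definition of $\Delta$ and expand the product. This gives

$$\sum_{T\subseteq[k]}(-1)^{k-|T|}\delta_{a(V\cap T)}=\mathbf 1[V=[k]]\,\Delta .$$

Every negative term has $T\ne[k]$. For such a term substitute

$$-\delta_{a(V\cap T)}=\sum_{\emptyset\ne U\subseteq T}\delta_{a((V\cap T)\triangle U)}-\sum_{U\subseteq T}\delta_{a(U)}.$$

The last sum does not depend on $V$ and is supported on lower points. Let $\rho$ be the total of these sums, so its mass is at most $\sum_T2^{|T|}=3^k$. Each remaining term is a unit mass at a point that is affine in $V$. Since $\Delta$ has total mass zero, the number of these terms equals the mass of $\rho$. ∎

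A *$k$-move* is a pair $(\mu,\mu+\tau\Delta)$, where $\mu$ is a rational law, $\tau>0$ is dyadic, and $\mu$ gives mass greater than $(k+1)3^k\tau$ to every lower point. Lemma 6 gives $\Delta\ge-\rho$. Hence $\mu+\tau\Delta$ is a rational law whose support contains that of $\mu$. The two laws have the same moments of order less than $k$.

The move is *broken* if $\Phi(\mu)\ne\Phi(\mu+\tau\Delta)$ for some $\theta_1,\theta_2$ for which $\Phi(\mu)$ is defined.

**Lemma 7.** *If no $k$-move in $\mathbb R^N$ is broken, then $d$ has order at most $k-1$ on feature functions of dimension $N$.*

**Proof.** Let $\mu,\mu'$ be rational laws with the same moments of order less than $k$, and assume that $\Phi$ is defined on both. Choose a rational $h>0$ such that the grid $h\mathbb Z^N$ contains both supports. We can take $h$ arbitrarily small.

Fix $s$ with $2^s\ge k$, and let $\eta_h$ be uniform on $h\{0,\dots,2^s-1\}^N$. The law $\mu*\eta_h$ arises by adding to $S$ the multiple by $h$ of a fixed function of $sN$ new items. Padding the transactions with zeros preserves the frequencies. The two assumptions therefore give $\Phi(\mu*\eta_h)\to\Phi(\mu)$ as $h\to0$, and likewise for $\mu'$. The two convolutions still have equal moments of order less than $k$. So we may assume that each support contains a grid cube with $k$ points on a side.

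Suppose that $k$ consecutive grid points on a line parallel to the $j$th axis have positive mass. A move with $a_1=\dots=a_k=\pm he_j$ and small $\tau$ then adds the next point on that line to the support. Working along one axis after another, we can extend each support to the same grid box $Q$. This changes neither $\Phi$ nor the moments of order less than $k$. So we may assume that both laws have support $Q$.

Use coordinates in which $Q$ is a box in $\mathbb Z^N$ with lowest corner $0$. Expand

$$\sum_{y\in Q}(\mu'-\mu)(y)X^y=\sum_{\beta\in Q}c_\beta\prod_j(X_j-1)^{\beta_j},\qquad c_\beta=\sum_y(\mu'-\mu)(y)\prod_j\binom{y_j}{\beta_j}.$$

The coefficients $c_\beta$ are dyadic, and they vanish when $\sum_j\beta_j<k$. In each remaining term, keep $k$ of the linear factors and expand the others into monomials. This writes $\mu'-\mu$ as a finite sum $\sum_ic_i\Delta_i$, where each $c_i$ is dyadic and each $\Delta_i$ is a $k$-fold difference as above, supported in $Q$.

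Now go from $\mu$ to $\mu'$ by repeating $2^t$ times the sequence of steps $2^{-t}c_i\Delta_i$. Every intermediate measure is within $O(2^{-t})$ of the segment from $\mu$ to $\mu'$. On this segment all masses in $Q$ are bounded away from zero. For large $t$, each step is therefore a move or the reverse of a move. Hence $\Phi(\mu)=\Phi(\mu')$. ∎

### A.2 Proof of Theorem 2

By Lemma 7 there is a broken move $(\mu,\mu+\tau\Delta)$. Fix it, together with $\theta_1$ and $\theta_2$. Put $\varphi(t)=\Phi(\mu+t\tau\Delta)$, and choose a rational $\delta$ with $0<\delta\le|\varphi(1)-\varphi(0)|$.

*Encoding joins as features.* Let $J_0,\dots,J_k$ be $k$-joins of width $b$ on $\ell\le kb$ variables $\omega$. Write $J_j(\omega)\in\{0,1\}^k$ for the vector of table values, and $p_j$ for the fraction of satisfying assignments.

The measure $\mu_0=\mu-(k+1)\tau\rho$ is non-negative and dyadic, and it has the same support as $\mu$. Add a constant number of selector items, and define $S$ as follows.

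- For each atom $y$, a fraction $\mu_0(y)$ of the selector values gives $S=y$.
- For each pair $(j,l)$, a fraction $\tau$ of the selector values gives $S=F_l(J_j(\omega))$.

The fractions sum to one. By Lemma 6, the law of $S$ is

$$\mu+\tau(p_0+\dots+p_k)\Delta .$$

The maps $F_l$ are affine, so $S$ is a sum of functions each depending on the selector and on the variables of one table. It is therefore spanned by $1$ and an antimonotonic family of size $O(2^b)$. Its coefficients have $O(b)$ bits and can be computed in time $2^bb^{O(1)}$. The selector values of the first kind provide regular data sets of constant size with frequencies $\theta_1$ and $\theta_2$.

Let $t\in[0,1)$ be a multiple of $2^{-\ell}$. Split the variables into $k$ blocks of at most $b$ bits, and read $\omega$ as an integer. The event $\omega<t2^\ell$ is a disjoint union of $k$ joins, according to the first block in which the two numbers differ. The value $t=1$ is obtained from one trivially true join. Hence, for any input join $J_0$, one evaluation of $d$ gives $\varphi(t+p_0)$. Taking $J_0$ unsatisfiable gives $\varphi(t)$.

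*Finding a sensitive point.* Evaluate with error at most $\delta2^{-\ell}/100$. Bisect $[0,1]$ a total of $\ell$ times, always keeping a half on which the computed values at the endpoints differ most. This produces a multiple $t$ of $2^{-\ell}$ with

$$|\varphi(t+2^{-\ell})-\varphi(t)|\ge\delta2^{-\ell}/2 .$$

Comparing $\varphi(t+p_0)$ with $\varphi(t)$ now distinguishes a join with exactly one solution from a join with none.

*Isolation.* We may assume that every variable of the input join occurs in some table. Group the variables into at most $2^k$ classes according to the tables in which they occur. Each class has at most $b$ variables.

For each class in turn, choose $i$ uniformly from $\{1,\dots,b+1\}$, and retain each assignment to the class independently with probability $2^{-i}$. Incorporate this restriction into a table that contains the class.

Suppose that the current solutions have $u\ge1$ distinct projections on the class. With probability $1/(b+1)$ we have $u\le2^{i-1}<2u$. In that case exactly one projection survives with probability $u2^{-i}(1-2^{-i})^{u-1}\ge1/8$.

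Thus a satisfiable join acquires a unique solution with probability at least $(8b+8)^{-2^k}$, and an unsatisfiable join stays unsatisfiable. Repeating the test $O((8b+8)^{2^k})$ times proves the theorem. ∎

### A.3 Proof of Theorem 1

A tractable distance is explicit by definition. Suppose that it has infinite order. Then for every $k$ there is a broken $k$-move. We can find one, together with $\theta_1,\theta_2$ and $\delta$, by enumerating candidates and evaluating $d$ with increasing precision. The time this takes is a computable function of $k$.

Apply Theorem 2 with $k=\binom j2$ and $b=2\lceil\log_2v\rceil$. Each evaluation takes time $f_1(j)v^c$, where $c$ depends only on the algorithm for $d$. Moreover $b^{O(2^k)}\le f_2(j)v$. Both $f_1$ and $f_2$ are computable, which contradicts Hypothesis W. Note that this argument evaluates $d$ only in the dimension of the broken move. It therefore applies equally to the restriction of $d$ to $N=1$.

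Conversely, let $d$ be explicit and of order at most $k$. Let $Z\subset\mathbb F_2^K$ consist of the non-zero sums of at most $k$ members of $\mathcal F$. Then $|Z|<(n+1)^k$.

We construct a linear map $T:\mathbb F_2^K\to\mathbb F_2^r$ with $0\notin T(Z)$ and $2^r\le(n+1)^k$. Start with the identity. As long as $2^r-1>|Z|$, find a non-zero vector outside $T(Z)$ and pass to the quotient by it. This takes polynomial time.

For any fixed $x\in\Omega$ and a uniform $y\in\mathbb F_2^r$, we have

$$\mathrm E\,\chi_B(x+T^Ty)=0\qquad\text{for all }B\in Z.\tag{2}$$

So $y\mapsto S(x+T^Ty)$ has the same moments of order at most $k$ as $S$.

List the transactions of both data sets as $x_1,\dots,x_{2^s}$, repeating some to reach a power of two. Define $S'(j,y)=S(x_j+T^Ty)$ on $\{0,1\}^{s+r}$, and replace the transaction $x_j$ by $(j,0)$. The new instance is regular, and it has the same frequencies and the same moments of order at most $k$. Its sample space has polynomial size, so its distance can be evaluated in polynomial time. ∎

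### A.4 Proof of Theorem 3

Fix a minimum norm distance. Its seminorm $\nu$ vanishes exactly on the constants.

**Lemma 8.** *The value $\nu(f)$ depends only on the law of $f$. It does not increase when $f$ is averaged over the blocks of a partition of $\Omega$. There is a constant $c>0$ such that $\frac c2\|f\|_1\le\nu(f)\le2c\|f\|_\infty$ whenever $\mathrm Ef=0$.*

**Proof.** The seminorm is invariant under permutations of $\Omega$. Averaging over blocks is a convex combination of permutations, so it cannot increase $\nu$.

If $f$ ignores an item, then the maximising $u$ in the definition of $\nu$ can be averaged over that item. Hence unused items do not affect $\nu$. Two functions with the same law differ by a permutation once unused items have been added. This proves the first claim.

Let $\chi$ be a new random sign and put $c=\nu(\chi)$. The function $f(\omega)-f(\omega')$ has the law of $\chi g$, where $g=|f(\omega)-f(\omega')|$. Averaging and the triangle inequality give $\nu(f)\le\nu(\chi g)\le2\nu(f)$. Averaging $g$ gives $\nu(\chi g)\ge c\,\mathrm Eg\ge c\|f\|_1$. Finally, $\chi g$ is a convex combination of functions with the law of $\|g\|_\infty\chi$, so $\nu(\chi g)\le2c\|f\|_\infty$. ∎

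**Lemma 9.** *The following are equivalent: $d$ has order at most $k$; it has order at most $k$ for $N=1$; and $\nu(f)=\nu(g)$ for all real functions $f,g$ with the same first $k$ moments.*

**Proof.** The third statement implies the first by (1), and the first implies the second. Assume the second, where we may take $k\ge1$. For one non-constant feature $f$, the distance is $|\theta_1-\theta_2|/\nu(f)$. Taking frequencies near the common mean gives the third statement for non-constant rational functions.

Now let $f,g$ be real, and fix $\epsilon>0$. Approximate them by rational functions, so that the differences of the first $k$ moments are rational and as small as we wish. We remove these differences for $j=1,\dots,k$ in turn.

Suppose that the first $j-1$ moments agree and that $\mathrm Eg^j-\mathrm Ef^j=\delta$. Let $Q$ be $j!$ times the denominator of $\delta$, and choose an integer $s$ with $h=2^s/Q\in[\epsilon,2\epsilon]$. Then $\tau=\delta/(j!h^j)$ is dyadic. Add to $g$ and $f$ independent noise with laws

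$$\eta=2^{-j}(\delta_h+\delta_0)^{*j}\qquad\text{and}\qquad\eta+\tau(\delta_h-\delta_0)^{*j},$$

respectively. The second measure is a law when $\delta$ is small enough. The first $j$ moments now agree. The other differences are at most a constant, depending on $\epsilon$, times the previous ones, so the process can continue.

We end with non-constant rational functions that have equal first $k$ moments and lie within $O(\epsilon)$ of $f$ and $g$ in the supremum norm. By Lemma 8, letting $\epsilon\to0$ completes the proof. ∎

For $f\in W_{\mathcal F}$ we have $\|f\|_\infty\le\sqrt n\|f\|_2$, and therefore also $\|f\|_2\le\sqrt n\|f\|_1$. By Lemma 8, $\nu$ is within a factor $O(\sqrt n)$ of the Euclidean norm on $W_{\mathcal F}$.

Let $\gamma\in W_{\mathcal F}$ have the coefficients $\chi_B(D_1)-\chi_B(D_2)$. By (1), the distance for $S_{\mathcal F}$ is the dual norm

$$d_{\mathcal F}(\gamma)=\max\{\mathrm E[\gamma f]:\ f\in W_{\mathcal F},\ \nu(f)\le1\}.$$

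Every rational $\gamma$ whose coefficients have absolute sum at most 1 arises from data sets, namely those with densities $1+\gamma$ and $1$. So, after scaling, evaluating the distance from frequencies is the same problem as evaluating this norm.

We use the following form of the ellipsoid method (Grötschel et al., 1988, Section 4.3). Suppose that a convex body contains a known ball, is contained in another, and has an approximate membership oracle. Then a linear function can be maximised over it with error $2^{-L}$. The time and the number of oracle calls are polynomial in $L$, the dimension, and the encoding lengths of the balls and the linear function. In particular, $d_{\mathcal F}$ and the restriction of $\nu$ to $W_{\mathcal F}$ reduce to each other in polynomial time.

Assume that $d_{\mathcal F}$ can be evaluated in polynomial time. Then so can $\nu$, and hence so can the distance on all instances with $N=1$. By Section A.3 and Lemma 9, the order is finite.

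Conversely, assume that the order is at most $k$ and that the family of all itemsets can be handled. Then $\nu$ can be evaluated on functions given by full tables. By (2) with $x=0$, every $f\in W_{\mathcal F}$ has the same first $k$ moments as a table of size at most $(n+1)^k$. So $\nu(f)$, and in turn $d_{\mathcal F}$, can be evaluated in polynomial time. ∎

### A.5 Proof of Theorem 4

Let $d$ have order at most $k$, where we may take $k\ge4$. Write $\mathbf m(g)=(\mathrm Eg,\dots,\mathrm Eg^k)$. On a sample space with $M\ge2k$ points, $\nu$ is a convex function on $\mathbb R^M$. Call $f\in\mathbb R^M$ *generic* if its values are distinct and $\nu$ is differentiable at $f$. Almost every $f$ is generic.

**Lemma 10.** *Let $f$ be generic. There is a function $\phi$, defined near $\mathbf m(f)$, such that $\nu(g)=\phi(\mathbf m(g))$ for every $g$, on any sample space, with $\mathbf m(g)$ near $\mathbf m(f)$. There are numbers $b_1,\dots,b_k$ such that*

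$$\phi(y)-\phi(y')=\sum_jb_j(y_j-y'_j)+o(\|y-y'\|)\qquad\text{as }y,y'\to\mathbf m(f).\tag{3}$$

*The polynomial $P(t)=\sum_jb_jt^j$ is convex. If $d$ is not a multiple of $d_{CM}$, then some generic $f$ has $\deg P\ge4$.*

**Proof.** The Jacobian of $\mathbf m$ at $f$ has rank $k$, since it is a scaled Vandermonde matrix. So $\mathbf m$ has a smooth local right inverse $r$ with $r(\mathbf m(f))=f$. Put $\phi=\nu\circ r$. Lemma 9 gives the first claim.

The subgradients of a convex function converge to its gradient at a point of differentiability (Rockafellar, 1970, Theorem 24.5). This gives (3).

Fix real numbers $t$ and $s$. Let $g$ equal $t$ with a small dyadic probability $\epsilon$, and have the law of $f$ otherwise. Obtain $g'$ by replacing this added value with $t\pm s$, using a random sign. Lemma 8 and (3) give

$$0\le\nu(g')-\nu(g)=\epsilon\Big(\frac{P(t+s)+P(t-s)}2-P(t)\Big)+o(\epsilon).$$

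So $P$ is convex. In particular, its degree is not 3.

The gradient of $\nu$ at $f$ is $P'(f)/M$. Suppose that $\deg P\le2$ for every generic $f$ and every $M\ge2k$. Then, on the hyperplane $\mathrm Ef=0$, the gradient of $\nu$ is almost everywhere parallel to $f$. Since $\nu$ is homogeneous, the locally Lipschitz function $\nu(f)/\|f\|_2$ has zero gradient almost everywhere on this hyperplane. It is therefore constant, and the constant is $\nu(\chi)$ for every $M$. So $\nu$ is a multiple of the standard deviation, and $d$ is a multiple of $d_{CM}$. ∎

If the order is at most 3, the same proof applies with three moments and gives $\deg P\le2$. This justifies the first row of Table 1.

To prove Theorem 4, fix a generic $f$. Let $g$ have mean zero and depend on other items. If $\|g\|_k$ is below a suitable constant, then $\mathbf m(f+g)$ is so close to $\mathbf m(f)$ that $\nu(f+g)\le\nu(f)+1$. Averaging gives $\nu(g)\le\nu(f+g)$. By homogeneity, $\nu(g)\le C_0\|g\|_k$ for every $g$ with mean zero.

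If $g$ has degree at most $s$, then hypercontractivity gives

$$\|g\|_k\le(k-1)^{s/2}\|g\|_2\qquad\text{and}\qquad\|g\|_2\le\exp(s)\|g\|_1$$

(O'Donnell, 2014, Theorems 9.21 and 9.22). Together with Lemma 8, these yield $C^{-s}\|g\|_2\le\nu(g)\le C^s\|g\|_2$. The theorem follows from (1). ∎

### A.6 Proof of Theorem 5

By Theorem 3 the distance has finite order. This is the only use of Hypothesis W. All constants below depend only on $d$.

The proof has four steps. We choose a function near which $\nu$ reacts to the fourth moment of a perturbation. We show that $d$ gives access to such perturbations with only polylogarithmic overhead. We then isolate the fourth moment, and finally use it to detect triangles and cliques.

*Step 1: the base function.* Take a generic $f$ with $\deg P\ge4$. The non-zero polynomial $P''P^{(4)}$ has fewer than $M$ roots. Since $P$ is convex, there is a point $z_0$ with $P''(f(z_0))>0$ and $P^{(4)}(f(z_0))\ne0$.

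For $f'\in\mathbb R^M$ and a mean-zero function $g$ of other items $x$, write

$$(f'\oplus g)(z,x)=f'(z)+\mathbf 1[z=z_0]\,g(x).$$

Its $j$th moment is $\mathrm Ef'^j+M^{-1}\sum_{i=2}^j\binom jif'(z_0)^{j-i}\,\mathrm Eg^i$.

Put $a_i=P^{(i)}(f(z_0))/(i!M)$, so that $a_2>0$ and $a_4\ne0$. Fix a rational $f_0$ sufficiently close to $f$. By (3), there is a function $\psi$ on a neighbourhood of $0$ such that

$$\nu(f_0\oplus g)=\psi(\mathrm Eg^2,\dots,\mathrm Eg^k)$$

whenever the argument lies in this neighbourhood, and

$$\Big|\psi(u)-\psi(u')-\sum_{i=2}^ka_i(u_i-u'_i)\Big|\le\tfrac12\min(a_2,|a_4|)\sum_{i=2}^k|u_i-u'_i|.\tag{4}$$

Thus $\psi$ is Lipschitz. It increases in $u_2$ at a rate of at least $a_2/2$. It is monotone in $u_4$, with a rate of at least $|a_4|/2$.

*Step 2: a quantity computable from $d$.* Let $\mathcal F$ be an antimonotonic family of size $n$ on the items $x$. For $\gamma\in W_{\mathcal F}$ define

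$$R(\gamma)=\inf_{g\in W_{\mathcal F}}\big(\nu(f_0\oplus g)-\mathrm E[\gamma g]\big).$$

Let $\mathcal F'$ consist of the non-empty unions of a set of $z$-items with a member of $\mathcal F\cup\{\emptyset\}$. This family is antimonotonic and has size $O(n)$. For $\beta\in\mathbb R^M$ with $\sum_z\beta_z=0$, consider the linear functional

$$F\mapsto\sum_z\beta_z\,\mathrm E_xF(z,x)+\mathrm E_x[\gamma(x)F(z_0,x)]$$

on $W_{\mathcal F'}$. Its norm $d(\beta,\gamma)$ with respect to $\nu$ is a single evaluation of $d_{\mathcal F'}$.

Averaging $F$ over $x$ on every fibre $z\ne z_0$ preserves the functional and does not increase $\nu$. So $d(\beta,\gamma)$ is the dual norm of $(f',g)\mapsto\nu(f'\oplus g)$, where $f'$ is taken modulo constants. Consequently

$$\nu(f_0\oplus g)=\max\{\beta^Tf_0+\mathrm E[\gamma'g]:\ d(\beta,\gamma')\le1\}.$$

The minimax theorem now gives

$$R(\gamma)=\max\{\beta^Tf_0:\ d(\beta,\gamma)\le1\}.$$

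This convex program has constant dimension. If $\sqrt n\|\gamma\|_2$ is small enough, then $d(0,\gamma)\le1/2$. Also $d(\beta,\gamma)\ge d(\beta,0)$, and $d(\beta,0)$ is a fixed norm of $\beta$. So the feasible set lies between two balls of constant radii centred at $0$, and evaluations of $d$ provide its approximate membership oracle.

When the coefficients of $\gamma$ are dyadic with $O(\log n)$ bits, the ellipsoid method computes $O(\log n)$ digits of $R(\gamma)$ with $(\log n)^{O(1)}$ evaluations. The total time is $n^\alpha(\log n)^{O(1)}$.

*Step 3: isolating the fourth moment.* Let $e\in W_{\mathcal F}$ satisfy $\|e\|_2=1$ and

$$\mathrm E[e^2w]=0\qquad\text{for all }w\in W_{\mathcal F}.\tag{5}$$

Put $\kappa=\mathrm Ee^4\le n$, and let $\epsilon\sqrt n$ be below a small constant. We estimate $R(\epsilon e)$.

For $g\in W_{\mathcal F}$ we have $|\mathrm Eg^i|\le n^{(i-2)/2}\|g\|_2^i$. So (4) gives

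$$\nu(f_0\oplus g)\ge\psi(0)+a_2\|g\|_2^2/4\qquad\text{for }\|g\|_2\le C\epsilon,$$

where $C=8/a_2$. The objective defining $R(\epsilon e)$ is convex, and on the sphere of radius $C\epsilon$ it exceeds its value at $0$. Its minimum therefore lies inside this sphere.

Write such a $g$ as $te+w$, with $w$ orthogonal to $e$. By (5),

$$\mathrm Eg^2=t^2+\|w\|_2^2,\qquad \mathrm Eg^3=3t\,\mathrm E[ew^2]+\mathrm Ew^3=O(\sqrt n\,\epsilon\|w\|_2^2).$$

Furthermore,

$$\mathrm Eg^4=t^4\kappa+O(n\epsilon^3\|w\|_2),\qquad \mathrm Eg^i=O(n^{3/2}\epsilon^5)\quad(5\le i\le k).$$

Put $G_\kappa(t)=\psi(t^2,0,t^4\kappa,0,\dots,0)-\epsilon t$. By (4), the objective is at least

$$G_\kappa(t)+\frac{a_2}4\|w\|_2^2-O(n\epsilon^3\|w\|_2+n^{3/2}\epsilon^5)\ \ge\ G_\kappa(t)-O(n^{3/2}\epsilon^5).$$

Taking $w=0$ gives a matching upper bound. Hence

$$R(\epsilon e)=r(\kappa)+O(n^{3/2}\epsilon^5),\qquad\text{where } r(\kappa)=\min_{|t|\le C\epsilon}G_\kappa(t).\tag{6}$$

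For a large constant $C_1$ we have $0\le G_\kappa(t)+\epsilon t-\psi(0)\le C_1t^2$ throughout this range. Taking $t=\epsilon/(2C_1)$ gives $r(\kappa)\le\psi(0)-\epsilon^2/(4C_1)$. So every minimiser satisfies $t\ge\epsilon/(4C_1)$.

Given $\kappa,\kappa'\in[0,n]$, take a minimiser of the pointwise larger of $G_\kappa$ and $G_{\kappa'}$, and substitute it into the other function. The monotonicity of $\psi$ in $u_4$ gives a constant $c_1>0$ such that

$$|r(\kappa)-r(\kappa')|\ge c_1\epsilon^4|\kappa-\kappa'|.\tag{7}$$

Now suppose that $\gamma_+,\gamma_-\in W_{\mathcal F}$ both satisfy (5) and have the same squared norm, lying in $[1,n]$. Suppose also that their fourth moments are either equal or differ by at least $n^{-4}$. Let $\lambda$ be a power of two within a factor 2 of $n^{-9}$.

In the first case, (6) shows that $R(\lambda\gamma_+)$ and $R(\lambda\gamma_-)$ differ by $O(n^4\lambda^5)=O(\lambda^4n^{-5})$. In the second case, (6) and (7) show that they differ by at least $c_1\lambda^4n^{-4}/2$ for large $n$. By Step 2, we can tell the two cases apart in time $n^\alpha(\log n)^{O(1)}$.

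*Step 4: the two reductions.* In both reductions we take $\gamma_\pm=h_1+h_2+h_3\pm h_4$.

For triangles, we may assume that the graph has no isolated vertices and is tripartite, with parts $U_1,U_2,U_3$. Add a copy $U_4$ of $U_1$. Move the edges between $U_3$ and $U_1$ so that they join $U_3$ to $U_4$, and join every vertex of $U_1$ to its copy.

Regard the vertices as items. Let $h_1,\dots,h_4$ be the sums of $\chi_{\{u,v\}}$ over the edges between the four consecutive pairs of parts. Let $\mathcal F$ consist of all edges and vertices, so that $n=O(m)$.

The new graph is bipartite. Every parity function occurring in $\gamma_\pm^2$ has an even number of items on each side, whereas no member of $\mathcal F$ does. So (5) holds. Flipping all items of one part shows that $\mathrm E[h_1^{i_1}h_2^{i_2}h_3^{i_3}h_4^{i_4}]=0$ unless the four exponents have the same parity. Therefore

$$\mathrm E\gamma_+^4-\mathrm E\gamma_-^4=48\,\mathrm E[h_1h_2h_3h_4].\tag{8}$$

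The expectation on the right is the number of triangles. Step 3 now proves the first claim.

For the second claim, let $g_1,\dots,g_4$ be a 4-join in which each table has $b$ variables. Add ten items, giving independent signs $\sigma_{ij}=\sigma_{ji}$ for $1\le i<j\le4$ and $\xi_1,\dots,\xi_4$. Put

$$h_i=\big(g_i+(1-g_i)\xi_i\big)\prod_{j\ne i}\sigma_{ij}.$$

Let $\mathcal F$ contain the non-empty subsets of the items of each $h_i$. Then $2^b\le n=O(2^b)$.

We have $h_i^2=1$. For $i\ne j$, every parity function occurring in $h_ih_j$ involves four of the signs $\sigma$, whereas a member of $\mathcal F$ involves at most three. So (5) holds, and $\|\gamma_\pm\|_2^2=4$.

Flipping a single $\sigma_{ij}$ shows that (8) holds again. This time $\mathrm E[h_1h_2h_3h_4]$ is the fraction of satisfying assignments, which is either zero or at least $2^{-4b}\ge n^{-4}$. Step 3 therefore decides the join. Finding a clique of size four in a 3-uniform hypergraph is such a join with $b=3\lceil\log_2v\rceil$, which proves the second claim. ∎
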